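\documentclass[11pt, a4paper]{amsart}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[margin=0.96in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\He}{He}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}
\title[Hypercontractivity from $L^1$]{Hypercontractivity from $L^1$ and spectral gap inequalities for analytic vectors on Hamming cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{47D07, 42C10, 60E15}

\begin{abstract}
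We prove that every hypercontractive symmetric Markov semigroup $e^{t\Delta}$ is hypercontractive starting from $p=1$, provided that $\|f\|_1$ is replaced by $\max_{|s|\le a}\|e^{is\Delta}f\|_1$ and $a$ exceeds an explicit number. On Hamming cube this gives dimension free spectral gap inequalities for fractional Laplacians, with this norm on the right, for all functions of mean zero. It also gives a Poincar\'e inequality in $L^1$ that involves all powers of the Laplacian. We find the critical value of $a$ exactly. It is $\pi/4$ on the cube, $\pi/(4\lambda)$ on powers of a finite reversible chain with spectral gap $\lambda$, and $\pi/2$ for $L^1$ decay that is uniform over all finite product probability spaces.
\end{abstract}
\maketitle

\section{Introduction}

We write $C_n=\{-1,1\}^n$ for the Hamming cube and $\bE$ for the average over it. Every $f:C_n\to\bC$ is a combination of the monomials $x^S=\prod_{i\in S}x_i$,
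$$
f=\sum_S\hat f(S)\,x^S .
$$
The Laplacian $\Delta$ multiplies $x^S$ by $-|S|$. For $0<\gamma\le 1$ the fractional Laplacian is $\Delta_\gamma=-(-\Delta)^\gamma$. The heat semigroup will be used for complex times:
$$
P_zf=e^{z\Delta}f=\sum_S e^{-z|S|}\hat f(S)\,x^S .
$$
For $z=is$ this is the Schr\"odinger group, which is unitary on $L^2$.

Two classical estimates are the spectral gap inequality
\begin{equation}\label{gap2}
\|P_t(f-\bE f)\|_2\le e^{-t}\|f-\bE f\|_2
\end{equation}
and Bonami's hypercontractive inequality \cite{Bo}
\begin{equation}\label{bonami}
\|P_tf\|_q\le\|f\|_p,\qquad 1<p\le q,\quad q-1\le e^{2t}(p-1).
\end{equation}
The first one extends, with a smaller rate, to all $1<p<\infty$, see \cite{HMO}. Neither has a dimension free analog at $p=1$.

\medskip

Li and Volberg \cite{LV}, following the Euclidean work of Li \cite{Li}, studied which additional assumption restores the gap in $L^1$. They proved that
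\begin{equation}\label{LV}
\|e^{t\Delta_\gamma}f\|_1\le e^{-ct}\|f\|_1,\qquad 0<\gamma<1,\quad \bE f=0,
\end{equation}
when $f$ has degree at most $k$, with $c=c(\gamma,k)>0$. They also showed that \eqref{LV} is false for general $f$. A lower bound on the spectrum is no substitute for the upper one. The decay $e^{-cdt}$ for functions with no modes below $d$, asked for by Mendel and Naor \cite{MN} when $1<p<\infty$, fails for all $1\le p<2$ by a theorem of Heilman and Ivanisvili \cite{HI}.

\medskip

Here we put no upper bound on the spectrum. We measure $f$ instead in the norm
$$
\|f\|_{1,a}=\max_{|s|\le a}\|e^{is\Delta}f\|_1 .
$$
It lies between $\|f\|_1$ and $\|f\|_2$. It is controlled as soon as $f$ is an analytic vector in $L^1$, that is, $\|\Delta^jf\|_1\le M\,j!\,r^{-j}$ for all $j\ge0$ and some $r>a$. Our main inequality, written for the cube, is
\begin{equation}\label{main}
\|P_tf\|_p\le\|f\|_{1,a}\qquad\text{if}\quad 1\le p\le2,\quad p\le\frac{4a}{\pi}\tanh\frac{\pi t}{2a}.
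\end{equation}
It gains integrability exactly when $a>\pi/4$. Theorem \ref{endpoint} proves it for every hypercontractive symmetric Markov semigroup, and conversely such an $L^1$--$L^2$ bound implies hypercontractivity.

For $a>\pi/4$ we deduce in Section \ref{gaps} that \eqref{LV} holds in the norm $\|\cdot\|_{1,a}$ for all $f$ of mean zero. We also get the analog of Li's frequency localized estimate,
$$
\|e^{t\Delta_\gamma}f\|_1\le e^{-(c_ad)^\gamma t}\|f\|_{1,a}\qquad\text{if }\hat f(S)=0\text{ for }|S|<d,
$$
and, for $r>\pi/4$, the Poincar\'e inequality
\begin{equation}\label{poincare}
\|f-\bE f\|_1\le C\,\sup_{j\ge1}\frac{r^{\gamma j}}{\Gamma(1+\gamma j)}\,\|\Delta_\gamma^jf\|_1 .
\end{equation}

\begin{remark}
The number $\pi/4$ is exact: for $a\le\pi/4$ there is neither a dimension free gain of integrability nor a dimension free gap, and \eqref{poincare} fails for $r\le\pi/4$. On powers of a finite reversible chain with spectral gap $\lambda$ the critical value is $\pi/(4\lambda)$. In the class of all finite product probability spaces there is no uniform hypercontractivity, but the decay in $L^1$ survives, with critical value $\pi/2$. See Sections \ref{products} and \ref{counterex}.
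\end{remark}

Let us describe the closest earlier results. On the cube $s\mapsto\|e^{is\Delta}f\|_1$ has period $\pi$. Thus for $a\ge\pi/2$ every homogeneous part of $f$ has $L^1$ norm at most $\|f\|_{1,a}$, and an $L^1$--$L^2$ bound follows from the moment comparison for polynomials \cite[Theorem 9.22]{OD}, \cite{EI}. This use of periodicity goes back to Pisier \cite{Pi}. It is not available for $a<\pi/2$, nor for a semigroup whose eigenvalues are arbitrary real numbers. For holomorphic functions of complex Gaussian variables the Schr\"odinger group acts by rotations, and hypercontractivity from $L^1$ is Janson's theorem \cite{Ja}. The complex time estimates of Weissler \cite{We} concern $p>1$.

Our proof uses Stein's method of interpolation on a rectangle.\footnote{Namely, the reciprocal of the exponent is taken to be a harmonic function of complex time, as in \cite{St}.} The data are given on three sides, and hypercontractivity prevents the maximum from being attained on the fourth side.

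We do not determine the sets of levels on which \eqref{LV} holds in the plain $L^1$ norm. Throughout, no constant depends on the dimension $n$.

\section{Hypercontractivity starting from $p=1$}\label{hyper}

In this section $(\Omega,\mu)$ is any probability space and $P_t=e^{t\Delta}$ is a strongly continuous symmetric Markov semigroup on $L^2(\mu)$. For $f\in L^2$ the map $z\mapsto P_zf\in L^2$ is continuous for $\re z\ge0$ and holomorphic for $\re z>0$. We fix $a>0$ and put
$$
\kappa=\frac{\pi}{2a}.
$$

By a \emph{class of weights} we mean a family $\cW$ of positive functions $h$, with $\log h$ bounded and $\bE h\le1$, that contains the constant $1$. For $F\in L^2$ and $0\le\delta\le\frac12$ set
$$
N_\delta(F)=\sup_{h\in\cW}\bE\big(|F|\,h^\delta\big).
$$
Then $\|F\|_1=N_0(F)\le N_\delta(F)\le\|F\|_2$. The function $\delta\mapsto N_\delta(F)$ is finite, convex and lower semicontinuous on $[0,\frac12]$. Hence it is continuous, and it is nondecreasing because its minimum is at $0$.

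\begin{lemma}\label{maxprinciple}
Let $0<\tau<R$ and $0<\delta\le\frac12$, and put
$$
\omega(t+is)=\delta\,\frac{\sinh\kappa t}{\sinh\kappa R}\,\cos\kappa s .
$$
Assume that for all $F\in L^2$ and $|s|<a$,
\begin{equation}\label{step}
N_{\omega(R+is)}(P_\tau F)\le N_{\omega(R-\tau+is)}(F).
\end{equation}
Then $N_\delta(P_Rf)\le\|f\|_{1,a}$ for all $f\in L^2$.
\end{lemma}

\begin{proof}
On the rectangle $\{0\le\re z\le R,\ |\im z|\le a\}$ consider the continuous function
$$
v(z)=N_{\omega(z)}(P_zf).
$$
We have $\omega=\re\phi$, where $\phi(z)=\delta\sinh(\kappa z)/\sinh(\kappa R)$. Therefore
$$
v(z)=\sup_{h\in\cW}\big\|h^{\phi(z)}P_zf\big\|_1 .
$$
Under the supremum stands the norm of a holomorphic $L^1$-valued function. So $v$ is subharmonic inside the rectangle.

On the left, top and bottom sides $\omega=0$. Since $P_t$ contracts $L^1$, on these sides
$$
v(t+is)=\|P_tP_{is}f\|_1\le\|f\|_{1,a}.
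$$
Suppose that $\max v>\|f\|_{1,a}$. By the maximum principle, this maximum is attained at a point $R+is$ with $|s|<a$. Applying \eqref{step} to $F=P_{R-\tau+is}f$ we get
$$
v(R+is)\le v(R-\tau+is).
$$
Thus the maximum is attained at an interior point too, and $v$ is constant. This contradicts the bound on the left side. In particular $v(R)\le\|f\|_{1,a}$.
\end{proof}

\begin{prop}\label{tanh}
Let $\alpha>0$. Assume that for all $F\in L^2$, $\tau>0$ and $0<\delta\le\delta'\le\frac12$,
\begin{equation}\label{Halpha}
N_{\delta'}(P_\tau F)\le N_\delta(F)\qquad\text{whenever}\quad
\frac{\delta'}{1-\delta'}\le e^{\alpha\tau}\frac{\delta}{1-\delta}.
\end{equation}
Then for $f\in L^2$, $R>0$ and $0\le\delta\le\frac12$,
$$
N_\delta(P_Rf)\le\|f\|_{1,a}\qquad\text{whenever}\quad\frac1{1-\delta}\le\frac\alpha\kappa\tanh\kappa R .
$$
\end{prop}

\begin{proof}
The case $\delta=0$ is trivial. By continuity in $\delta$ we may assume that $\delta>0$ and $\kappa\coth\kappa R<\alpha(1-\delta)$. Choose $\tau\in(0,R)$ with $\kappa\coth\kappa(R-\tau)\le\alpha(1-\delta)$. For $R-\tau\le t\le R$ and $|s|<a$, the function $\omega$ of Lemma \ref{maxprinciple} satisfies
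$$
\frac{\partial}{\partial t}\log\frac{\omega}{1-\omega}=\frac{\kappa\coth\kappa t}{1-\omega}\le\alpha .
$$
Integrating in $t$ and using \eqref{Halpha}, we obtain \eqref{step}.
\end{proof}

\begin{theorem}\label{endpoint}
Let $\alpha>0$, and assume that $\|P_\tau F\|_q\le\|F\|_p$ whenever $1<p\le q\le2$ and $q-1\le e^{\alpha\tau}(p-1)$. Then for all $f\in L^2$ and $a,t>0$,
$$
\|P_tf\|_p\le\|f\|_{1,a}\qquad\text{if}\quad 1\le p\le 2,\quad p\le\frac{2\alpha a}{\pi}\tanh\frac{\pi t}{2a}.
$$
In particular, if $a>\pi/(2\alpha)$, then $\|P_Tf\|_2\le\|f\|_{1,a}$ for some $T$ depending only on $a$ and $\alpha$.
\end{theorem}

\begin{proof}
Let $\cW$ consist of all positive $h$ with $\log h$ bounded and $\bE h\le1$. By H\"older's inequality and its converse, $N_\delta(F)=\|F\|_p$ with $p=1/(1-\delta)$. Since $p-1=\delta/(1-\delta)$, our assumption is \eqref{Halpha}, and Proposition \ref{tanh} applies. If $a>\pi/(2\alpha)$, we reach some $p>1$, and the assumption takes us from there to $L^2$.
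\end{proof}

By \eqref{bonami}, the cube satisfies the assumption with $\alpha=2$. This proves \eqref{main}. By Gross's theorem \cite{Gr}, the assumption holds with some $\alpha>0$ for any semigroup with a logarithmic Sobolev inequality.

\begin{remark}\label{converse}
The theorem has a converse. Stein's interpolation theorem \cite[Chapter III, \S2]{St} says that for every symmetric Markov semigroup and $1<q<\infty$,
\begin{equation}\label{stein}
\|P_zF\|_q\le\|F\|_q\qquad\text{if}\quad|\arg z|<\frac\pi2\Big(1-\Big|1-\frac2q\Big|\Big).
\end{equation}
With $q=3/2$ this gives $\|P_aF\|_{1,a}\le\|F\|_{3/2}$. So if $\|P_Tf\|_2\le\|f\|_{1,a}$ for all $f$, then $P_{T+a}$ is a contraction from $L^{3/2}$ to $L^2$.
\end{remark}

\section{Fractional Laplacian and spectral gap estimates at $p=1$}\label{gaps}

We return to the cube. By periodicity it is enough to consider $\pi/4<a\le\pi/2$. Put
$$
T_a=\log\frac{\pi}{a-\pi/4},\qquad R_a=T_a+1 .
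$$

\begin{prop}\label{L1L2}
For $\pi/4<a\le\pi/2$ and every $f:C_n\to\bC$ we have $\|P_{T_a}f\|_2\le\|f\|_{1,a}$.
\end{prop}

\begin{proof}
Write $4a/\pi=1+\theta$, so that $0<\theta\le1$ and $T_a=\log(4/\theta)$. Let $e^{-2t}=\theta/8$. As $\kappa\ge1$,
$$
(1+\theta)\tanh\kappa t\ge(1+\theta)(1-2e^{-2t})\ge1+\theta/2 .
$$
By \eqref{main}, $\|P_tf\|_{1+\theta/2}\le\|f\|_{1,a}$. Now use \eqref{bonami} for the additional time $\frac12\log(2/\theta)=T_a-t$.
\end{proof}

\subsection{Functions without low modes}

\begin{theorem}\label{tail}
Let $\pi/4<a\le\pi/2$, $0<\gamma\le1$ and $d\ge1$. If $\hat f(S)=0$ for $|S|<d$, then
$$
\|e^{t\Delta_\gamma}f\|_1\le e^{-(c_ad)^\gamma t}\,\|f\|_{1,a},\qquad t\ge0,
$$
where $c_a=\kappa/\sinh(\kappa R_a)$.
\end{theorem}

\begin{proof}
Let $\gamma=1$ and $R=R_a$. By Proposition \ref{L1L2} and orthogonality,
\begin{equation}\label{late}
\|P_{t+is}f\|_1\le\|P_tf\|_2\le e^{-d(t-T_a)}\|f\|_{1,a},\qquad t\ge T_a .
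\end{equation}
For $t\ge R$ this suffices, because $t-T_a\ge t/R\ge c_at$.

For $t\le R$ consider the subharmonic function
$$
z\mapsto\Big\|\exp\Big(d\,\frac{\sinh\kappa z}{\sinh\kappa R}\Big)P_zf\Big\|_1
$$
on the rectangle of Lemma \ref{maxprinciple}. It is at most $\|f\|_{1,a}$ on the three sides where $\re\sinh\kappa z=0$, and by \eqref{late} the same is true on the right side. Evaluate it at $z=t$ and use $\sinh\kappa t\ge\kappa t$.

For $\gamma<1$ we use subordination. There are probability measures $\rho_t$ on $[0,\infty)$ such that
\begin{equation}\label{subord}
e^{-t\xi^\gamma}=\int_0^\infty e^{-u\xi}\,d\rho_t(u)\quad(\xi\ge0),\qquad\text{so that}\qquad e^{t\Delta_\gamma}=\int_0^\infty P_u\,d\rho_t(u).
\end{equation}
Integrate the estimate for $\gamma=1$ against $\rho_t$ and take $\xi=c_ad$.
\end{proof}

\subsection{The same norm on both sides}

\begin{theorem}\label{samenorm}
Let $\pi/4<a\le\pi/2$ and $0<\gamma<1$. For every $f:C_n\to\bC$ with $\bE f=0$,
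$$
\|e^{t\Delta_\gamma}f\|_{1,a}\le e^{-ct}\|f\|_{1,a},\qquad t\ge0,\qquad c=\frac{1}{2\,\Gamma(1-\gamma)\,R_a^\gamma}.
$$
\end{theorem}

The order of $c$ as $a\to\pi/4$ is optimal, see Subsection \ref{nogap}. We pass from decay at large times to decay at all times by the method of \cite{LV}.

\begin{proof}
We take operator norms on functions of mean zero, with respect to $\|\cdot\|_{1,a}$. Then $\|P_u\|\le1$ for $u\ge0$, and $\|P_u\|\le\frac12$ for $u\ge R_a$ by \eqref{late}. We have $\Delta_\gamma=\lim_{\eps\to0}A_\eps$, where
$$
A_\eps=\int_\eps^\infty(P_u-I)\,dm(u),\qquad dm(u)=\frac{\gamma}{\Gamma(1-\gamma)}\frac{du}{u^{1+\gamma}} .
$$
For $\eps<R_a$,
$$
\|e^{tA_\eps}\|\le\exp\Big(t\int_\eps^\infty(\|P_u\|-1)\,dm(u)\Big)\le\exp\Big(-\frac t2\,m([R_a,\infty))\Big)=e^{-ct}.\qedhere
$$
\end{proof}

\subsection{Poincar\'e inequality with all powers of $\Delta_\gamma$ in $L^1$}

\begin{theorem}\label{poincarethm}
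Let $r>\pi/4$ and $0<\gamma\le1$. Then \eqref{poincare} holds for all $n$ and all $f:C_n\to\bC$, with $C$ depending only on $r$.
\end{theorem}

\begin{proof}
We first recall the moment inequality. Let $A=-\Delta_\gamma$ and $0<\vartheta<1$. Then
$$
A^\vartheta F=\frac{\vartheta}{\Gamma(1-\vartheta)}\int_0^\infty(F-e^{-uA}F)\,\frac{du}{u^{1+\vartheta}} ,
$$
and $\|F-e^{-uA}F\|_1\le\min(2\|F\|_1,u\|AF\|_1)$. Since $2^{1-\vartheta}/\Gamma(2-\vartheta)\le3$, integration gives
\begin{equation}\label{moment}
\|A^\vartheta F\|_1\le3\,\|F\|_1^{1-\vartheta}\|AF\|_1^\vartheta .
\end{equation}

Denote the supremum in \eqref{poincare} by $M$. For an integer $k\ge1$ write $k/\gamma=j+\vartheta$, where $j\ge1$ is an integer and $0\le\vartheta<1$. Applying \eqref{moment} to $F=A^jf$, we get
$$
\|\Delta^kf\|_1\le3M\,(k+1)!\,r^{-k}.
$$
Fix $a$ with $\pi/4<a<\min(r,\pi/2)$. The exponential series gives
$$
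\|\Delta f\|_{1,a}\le\frac{3M}{r}\sum_{k\ge0}(k+1)(k+2)\Big(\frac ar\Big)^k .
$$
Finally $f-\bE f=-\int_0^\infty P_t\Delta f\,dt$, so $\|f-\bE f\|_1\le c_a^{-1}\|\Delta f\|_{1,a}$ by Theorem \ref{tail}.
\end{proof}

\section{Other product spaces}\label{products}

\subsection{Powers of one Markov chain}

Let $\Delta_0$ generate an irreducible reversible Markov chain on a finite set $\Omega_0$ with at least two points. Denote by $\lambda$ its spectral gap and by $\mu_*$ the smallest atom of its stationary measure. On $\Omega_0^n$ we take the product measure, and we let $\Delta$ be the sum of the copies of $\Delta_0$ acting in the $n$ coordinates. The logarithmic Sobolev constant can be much smaller than $\lambda$. It does not affect the critical value of $a$.

\begin{theorem}\label{chain}
If $a>\pi/(4\lambda)$, there is $T=T(a,\lambda,\mu_*)$ such that $\|P_Tf\|_2\le\|f\|_{1,a}$ for all $n$ and all $f:\Omega_0^n\to\bC$. Consequently $\|P_tf\|_{1,a}\le e^{-\lambda(t-T)}\|f\|_{1,a}$ for all $t\ge0$ if $\bE f=0$.
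\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{longtime}
\|P_\tau F\|_q\le\|F\|_p\qquad\text{if}\quad 1<p\le q\le2,\quad q-1\le\frac{\mu_*}4\,e^{2\lambda\tau}(p-1).
\end{equation}
Such inequalities tensorize by Minkowski's inequality. So let $n=1$ and $F=1+g\ge0$ with $\bE g=0$. For $y\ge-1$ we have $(1+y)^{q-1}\le1+(q-1)y$, hence $(1+y)^q\le1+qy+(q-1)y^2$. Therefore
$$
\log\|P_\tau F\|_q\le(q-1)\|P_\tau g\|_2^2\le(q-1)\,\mu_*^{-1}e^{-2\lambda\tau}\|g\|_1^2 .
$$
By the inequalities of Jensen and Pinsker,
$$
\log\|F\|_p\ge\frac{p-1}p\,\bE(F\log F)\ge\frac{p-1}4\|g\|_1^2 .
$$
This proves \eqref{longtime}.

Since $\kappa<2\lambda$, we can choose $\tau$ with $\mu_*e^{2\lambda\tau}\ge16e^{\kappa\tau}$. Use Lemma \ref{maxprinciple} with the class of all weights, $R=2\tau$ and $\delta=\frac12$. The numbers $\omega'=\omega(2\tau+is)$ and $\omega''=\omega(\tau+is)$ satisfy $\omega'=2\cosh(\kappa\tau)\,\omega''$. Hence
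$$
\frac{\omega'}{1-\omega'}\le2\omega'\le4e^{\kappa\tau}\frac{\omega''}{1-\omega''},
$$
and \eqref{step} follows from \eqref{longtime}. Thus $T=2\tau$ works.
\end{proof}

\subsection{Arbitrary product measures}

Now let $(\Omega,\mu)$ be a product of $n$ arbitrary finite probability spaces. Let $\bE_i$ be the expectation in the $i$-th coordinate and
\begin{equation}\label{resample}
\Delta=\sum_{i=1}^n(\bE_i-I).
\end{equation}
On $C_n$ this is the previous Laplacian. We want constants that do not depend on the factors. Hypercontractivity is not uniform in this class, so we use fewer weights.

Two points are \emph{neighbours} if they differ in one coordinate. Let $\cW$ consist of the positive $h$ such that $\bE h\le1$ and $h(x)\le2h(y)$ for all neighbours $x,y$. The idea of restricting a logarithmic Sobolev inequality to functions with a Lipschitz logarithm is due to Bobkov and Ledoux \cite{BL}.

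\begin{lemma}\label{restricted}
This class of weights satisfies \eqref{Halpha} with $\alpha=1$.
\end{lemma}

\begin{proof}
Fix $h\in\cW$ and $\delta'\in(0,\frac12]$. Define $\delta(u)$ and $h_u$ for $u\ge0$ by
$$
\frac{\delta(u)}{1-\delta(u)}=e^{-u}\frac{\delta'}{1-\delta'},\qquad h_u=\big(P_uh^{\delta'}\big)^{1/\delta(u)} .
$$
It is enough to prove that $h_u\in\cW$. Indeed, then
$$
\bE\big(|P_\tau F|\,h^{\delta'}\big)\le\bE\big(|F|\,P_\tau h^{\delta'}\big)\le N_{\delta(\tau)}(F),
$$
and $N_\delta$ is nondecreasing in $\delta$.

We check the ratios first. Let $G$ be obtained from $h^{\delta'}$ by applying the semigroup in all coordinates except the $i$-th. Along the $i$-th coordinate we still have $\max G\le2^{\delta'}\min G$. Hence, along this coordinate, the ratio of two values of $P_uh^{\delta'}=e^{-u}G+(1-e^{-u})\bE_iG$ is at most
$$
1+e^{-u}(2^{\delta'}-1)\le2^{\delta(u)} .
$$
The last inequality holds because $(2^\delta-1)(1-\delta)/\delta$ decreases on $(0,1)$: its logarithmic derivative is at most $\log2-1$. So the ratios of $h_u$ at neighbours are at most $2$.

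Next we check the mean. Write $\Ent H=\bE(H\log H)-\bE H\log\bE H$. Since $\frac{d}{du}\delta(u)=-\delta(1-\delta)$, differentiation gives, with $\delta=\delta(u)$,
\begin{equation}\label{gross}
\frac d{du}\big(\delta\log\bE h_u\big)=\frac1{\bE h_u}\Big(\delta(1-\delta)\Ent h_u-\sum_{i=1}^n\bE\Cov_i\big(h_u^{1-\delta},h_u^\delta\big)\Big).
\end{equation}
Here $\Cov_i$ is the covariance in the $i$-th coordinate.

Let $H>0$ be a function of one coordinate with $\max H\le2\min H$. Write the covariance as an average over two independent copies and apply the mean value theorem. This gives
$$
\Cov(H^{1-\delta},H^\delta)\ge\delta(1-\delta)\,(\min H)\,\Var(\log H).
$$
On the other hand, with $b=\exp(\bE\log H)$,
$$
\Ent H\le\bE\Big(H\log\frac Hb-H+b\Big)=b\,\bE\int_0^{\log(H/b)}we^w\,dw\le\frac12(\max H)\Var(\log H).
$$
So $\delta(1-\delta)\Ent H\le\Cov(H^{1-\delta},H^\delta)$. By the subadditivity of entropy, $\Ent h_u\le\sum_i\bE\Ent_ih_u$. Thus \eqref{gross} is nonpositive, and $\bE h_u\le1$.
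\end{proof}

\begin{theorem}\label{allproducts}
If $a>\pi/2$, there is $C$, depending only on $a$, such that on every product of finite probability spaces, with $\Delta$ given by \eqref{resample},
$$
\|P_t(f-\bE f)\|_1\le Ce^{-t}\|f\|_{1,a}\qquad\text{for all $f$ and all }t\ge0 .
$$
\end{theorem}

\begin{proof}
Now $\kappa<1$. By Lemma \ref{restricted} and Proposition \ref{tanh} there are $R>0$ and $\delta\in(0,\frac12]$, depending only on $a$, such that $F=P_Rf$ satisfies $N_\delta(F)\le\|f\|_{1,a}$.

Take $g$ with $|g|\le1$, let $t\ge0$, and put $U=e^t(P_tg-\bE g)$. The values of $U$ at neighbours differ by at most $2$. We claim that $\|U\|_q\le2e^q$ for $q=1/\delta$.

This is Pisier's argument \cite{Pi}. The eigenvalues of $-\Delta$ are nonnegative integers, so $P_zg-\bE g$ is a polynomial in $w=e^{-z}$ that vanishes at $w=0$. Each $w$ with $0<|w|\le e^{-q}$ comes from a $z$ with $\re z\ge q$ and $|\im z|\le\pi$, and then $|\arg z|<\pi/q$. By \eqref{stein} our polynomial is bounded by $2$ in $L^q$ on the disc $|w|\le e^{-q}$. The Schwarz lemma gives the claim for $t\ge q$, and for $t<q$ it is trivial.

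Let $B=2/(2^\delta-1)$. The two properties of $U$ show that
$$
h=\Big(\frac{B+|U|}{B+2e^q}\Big)^{1/\delta}\in\cW .
$$
Therefore
$$
\big|\bE\big(g\,P_t(F-\bE F)\big)\big|=e^{-t}\,|\bE(FU)|\le(B+2e^q)\,e^{-t}N_\delta(F).
$$
Taking the supremum over $g$ proves the theorem for times at least $R$. For smaller times the bound $2\|f\|_1$ suffices.
\end{proof}

\begin{remark}
The proof of Theorem \ref{poincarethm} uses only an integrable bound for $\|P_t(f-\bE f)\|_1/\|f\|_{1,a}$. So \eqref{poincare} holds for $r>\pi/(4\lambda)$ in the setting of Theorem \ref{chain}, and for $r>\pi/2$ in the setting of Theorem \ref{allproducts}.
\end{remark}

\section{Counterexamples}\label{counterex}

We treat two families of spaces together.
\begin{itemize}
\item[(i)] The powers $\Omega_0^n$ of one chain, as in Theorem \ref{chain}. Put $\alpha=2\lambda$. For the cubes $C_n$ this means $\alpha=2$.
\item[(ii)] The cubes $\{0,1\}^n$ with biased product measures and the Laplacian \eqref{resample}. Put $\alpha=1$.
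\end{itemize}
In both cases the critical value is $a_0=\pi/(2\alpha)$.

\subsection{An analytic vector that does not decay}

\begin{prop}\label{example}
There is an absolute constant $K$ with the following property. For every $T>0$ there are a space of the given family and a real function $f$ on it such that $\bE f=0$ and:
\begin{itemize}
\item[(a)] $\|P_zf\|_1\le K$ for $|z|\le a_0$, and $\|f\|_{1,a}\le K$ for $a=a_0+e^{-\alpha T}/(300\alpha)$;
\item[(b)] $\big\|\int P_tf\,d\nu(t)\big\|_1\ge1$ for every probability measure $\nu$ on $[0,T]$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: a one-dimensional model.} In case (i) let $Y=(0,\infty)$ with Lebesgue measure. In case (ii) let $Y=\{0,1,2,\dots\}$ with counting measure. For $\re\sigma>-\frac12$ define
$$
g_\sigma(u)=\frac{E_\sigma(u)}{1+\sigma},\qquad
E_\sigma(u)=e^{-u/(1+\sigma)}\ \text{ in (i)},\qquad
E_\sigma(u)=\Big(\frac\sigma{1+\sigma}\Big)^u\ \text{ in (ii)}.
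$$
Then $|E_\sigma|\le1$ and $\int_Yg_\sigma=1$, and $\sigma\mapsto g_\sigma\in L^1(Y)$ is holomorphic. Write $g_\sigma=\sum_k\sigma^k\psi_k$ near $0$. In case (i), $\psi_k(u)=(-1)^ke^{-u}L_k(u)$, where $L_k$ is the Laguerre polynomial. In case (ii), $\sum_u\psi_k(u)w^u=(w-1)^k$.

Fix a smooth probability density $\chi$ with compact support in $(1,2)$, and put
$$
\Phi(\zeta)=\int_1^2g_{\zeta v}\,\chi(v)\,dv-g_0 .
$$
We claim that $\|\Phi(\zeta)\|_{L^1(Y)}\le K_0$ for $\re\zeta\ge-\frac18$, with $K_0$ absolute. For $|\zeta|\le2$ this follows from compactness.

Let $|\zeta|\ge2$. We have $uE_\sigma=Q(\sigma)\,\partial_\sigma E_\sigma$, where $Q(\sigma)=(1+\sigma)^2$ in (i) and $Q(\sigma)=\sigma(1+\sigma)$ in (ii). Put $A(v)=\chi(v)/(1+\zeta v)$ and $b(v)=Q(\zeta v)/\zeta$. Two integrations by parts give
$$
u^2\int_1^2A\,E_{\zeta v}(u)\,dv=\int_1^2\big(b\,(bA)'\big)'\,E_{\zeta v}(u)\,dv .
$$
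The function $A$ and its first two derivatives are $O(|\zeta|^{-1})$, while $b$ and its derivatives are $O(|\zeta|)$. Hence
$$
\Big|\int_1^2g_{\zeta v}(u)\chi(v)\,dv\Big|\le\frac C{|\zeta|}\min\Big(1,\frac{|\zeta|^2}{u^2}\Big).
$$
Integration over $Y$ proves the claim.

For real $\sigma\ge30$ we have $0\le g_\sigma\le\frac1{30}$, whereas $g_0$ has mass greater than $0.95$ on $\{u<3\}$. So $\int_{u<3}\Phi(\zeta)\le-0.85$ for real $\zeta\ge30$. Since $\int_Y\Phi(\zeta)=0$, every average of such functions $\Phi(\zeta)$ has norm at least $1.7$.

\emph{Step 2: polynomial approximation.} Let $Z$ be the union of the disc $\{|z|\le a_0\}$ and the segments $[0,T]$ and $[-ia,ia]$, with $a$ as in (a). The set
$$
D=\big\{\zeta:\ \re(\zeta e^{-\alpha z})>-\tfrac18\ \text{ for all }z\in Z\big\}
$$
is open and convex, and it contains $0$. It also contains $B=30e^{\alpha T}$, because on $Z$
$$
\re(Be^{-\alpha z})\ge-B\sin\big(\alpha(a-a_0)\big)\ge-\tfrac1{10}.
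$$
The map that sends $\zeta$ to the function $z\mapsto\Phi(\zeta e^{-\alpha z})$ is holomorphic from $D$ to $C(Z;L^1(Y))$. By the Hahn--Banach theorem and the identity theorem, all its values lie in the closed span of its Taylor coefficients at $0$. Thus there are $N$ and $c_1,\dots,c_N$ with
\begin{equation}\label{approx}
\max_{z\in Z}\Big\|\Phi(Be^{-\alpha z})-\sum_{k=1}^Nc_ke^{-\alpha kz}\psi_k\Big\|_{L^1(Y)}\le\frac14 .
\end{equation}
As $Z$ is symmetric under conjugation, we may replace each $c_k$ by its real part.

\emph{Step 3: transfer to the product space.} We construct a sequence of spaces in the family, and real functions $f_1,\dots,f_N$ on them, such that
\begin{equation}\label{transfer}
\Delta f_k=-\alpha kf_k,\qquad
\Big\|\sum_kd_kf_k\Big\|_1\longrightarrow\Big\|\sum_kd_k\psi_k\Big\|_{L^1(Y)}\quad\text{for all }(d_k)\in\bC^N .
\end{equation}
Seminorms on $\bC^N$ that converge pointwise converge uniformly on bounded sets. So, far enough in the sequence, $f=\sum c_kf_k$ satisfies (a) and (b) with $K=K_0+1$, by Step 1 and \eqref{approx}.

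Below $e_j$ is the $j$-th elementary symmetric polynomial. In case (i) take a real $\varphi$ with $\Delta_0\varphi=-\lambda\varphi$ and $\bE\varphi^2=1$, and set
$$
U_j=j!\,M^{-j/2}e_j\big(\varphi(x_1),\dots,\varphi(x_M)\big).
$$
Then $\Delta U_j=-\lambda jU_j$ and $\bE U_j^2\le j!$. As $M\to\infty$, the $U_j$ converge jointly in law to $\He_j(G)$, where $\He_j$ are the monic Hermite polynomials and $G$ is standard Gaussian. This is the central limit argument of Beckner \cite{Be}; see \cite[Section 2]{HI} for bounded variables in place of signs.

Let $U_j'$ be the same functions of $M$ further coordinates, and let $G'$ be an independent copy of $G$. The variable $(G^2+G'^2)/2$ has density $e^{-u}$, and the classical relation between Laguerre and Hermite polynomials reads
$$
(-1)^kL_k\Big(\frac{G^2+G'^2}2\Big)=\frac1{2^kk!}\sum_{j=0}^k\binom kj\He_{2j}(G)\He_{2k-2j}(G').
$$
Put $f_k=\frac1{2^kk!}\sum_j\binom kjU_{2j}U'_{2k-2j}$. Convergence in law and the $L^2$ bound give \eqref{transfer}.

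In case (ii) take $\{0,1\}^N$ with $\mu(x_i=1)=\eta$, and put
$$
\varphi(x)=\frac{x-\eta}{\eta(1-\eta)},\qquad f_k=\binom Nk^{-1}e_k\big(\varphi(x_1),\dots,\varphi(x_N)\big).
$$
Then $\Delta f_k=-kf_k$. In one coordinate, $\varphi\,d\mu$ is the unit mass at $1$ minus the unit mass at $0$. As $\eta\to0$, the measure $f_k\,d\mu$ therefore tends to a permutation invariant measure whose image under $x\mapsto\sum x_i$ is $\psi_k$. This map preserves the total variation of permutation invariant measures, and \eqref{transfer} follows.
\end{proof}

\subsection{Counterexample to the spectral gap and to hypercontractivity for $a\le a_0$}\label{nogap}

Take $f$ and $a$ from Proposition \ref{example}. Then $\|P_Tf\|_1\ge1$ and $\|f\|_{1,a_0}\le K$, with $T$ arbitrary. So for $a'\le a_0$ the ratio $\|P_tf\|_1/\|f\|_{1,a'}$ does not tend to zero uniformly over functions of mean zero.

In case (i) this also rules out every dimension free estimate $\|P_tf\|_p\le C\|f\|_{1,a_0}$ with $p>1$. Indeed, together with \eqref{longtime} and the gap in $L^2$, it would give uniform decay.

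Now let $0<\gamma<1$. By \eqref{subord} with $\xi=1/T$,
$$
\rho_t\big((T,\infty)\big)\le\frac{1-e^{-tT^{-\gamma}}}{1-e^{-1}}\le2tT^{-\gamma}.
$$
Take $t=T^\gamma/(4K+4)$. Using (b) and $\|P_uf\|_1\le K$, we get
$$
\|e^{t\Delta_\gamma}f\|_1\ge1-(K+1)\,\rho_t\big((T,\infty)\big)\ge\frac12\ge\frac1{2K}\|f\|_{1,a}.
$$
So the fractional semigroup has no uniform decay at $a_0$ either. On the cube $a-\pi/4=e^{-2T}/600$. Hence the best constant $c$ in Theorem \ref{samenorm} is $O\big((\log\frac1{a-\pi/4})^{-\gamma}\big)$ as $a\to\pi/4$, which matches the value given there.

\subsection{Counterexample to \eqref{poincare} for $r\le a_0$}

With the same $f$ let $F=\int_0^\infty P_tf\,dt$, so that $\bE F=0$ and $\Delta F=-f$. Since $F-P_TF=\int_0^TP_tf\,dt$, property (b) gives $\|F\|_1\ge T/2$. By (a) and Cauchy's estimates,
$$
\|\Delta^kF\|_1\le K\,(k-1)!\,a_0^{1-k},\qquad k\ge1 .
$$
We apply \eqref{moment} with $A=-\Delta$. If $\gamma j\ge1$ and $k=\lfloor\gamma j\rfloor$, then
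$$
\|\Delta_\gamma^jF\|_1\le3K\,k!\,a_0^{1-\gamma j}\le3Ka_0\,\Gamma(1+\gamma j)\,r^{-\gamma j}.
$$
For the finitely many $j\ge1$ with $\gamma j<1$ we have $\|\Delta_\gamma^jF\|_1\le3K^{\gamma j}\|F\|_1^{1-\gamma j}$. Thus the supremum in \eqref{poincare} is $o(\|F\|_1)$ as $T\to\infty$.

\subsection{Counterexample in $L^\infty$ for $a<\pi/2$}

The theorem of \cite{LV} for band limited functions holds in every shift invariant norm. Our theorems do not. Let $a<\pi/2$, and consider the double sector $\{ve^{is}:\ -1\le v\le1,\ |s|\le a\}$. Apply Mergelyan's theorem to the function equal to $w/(w+e^{-T})$ on the right sector and to $0$ on the left one. We get a polynomial $\sum_{k\ge1}c_kw^k$ that is bounded by $1.1$ on the double sector and has modulus at least $0.4$ at $e^{-T}$.

Put $f(x)=\sum_kc_k\binom nk^{-1}e_k(x)$ on $C_n$. For fixed $k$ we have $\binom nk^{-1}e_k(x)=(\frac1n\sum_ix_i)^k+O(1/n)$, uniformly in $x$. So for large $n$,
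$$
\bE f=0,\qquad\max_{|s|\le a}\|e^{is\Delta}f\|_\infty\le2,\qquad\|P_Tf\|_\infty\ge\tfrac13 .
$$

\begin{thebibliography}{HMO}

\bibitem[Be]{Be} W. Beckner, \emph{Inequalities in Fourier analysis}, Ann. of Math. (2) \textbf{102} (1975), 159--182.

\bibitem[BL]{BL} S. Bobkov, M. Ledoux, \emph{Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution}, Probab. Theory Related Fields \textbf{107} (1997), 383--400.

\bibitem[Bo]{Bo} A. Bonami, \emph{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier \textbf{20} (1970), 335--402.

\bibitem[EI]{EI} A. Eskenazis, P. Ivanisvili, \emph{Polynomial inequalities on the Hamming cube}, Probab. Theory Related Fields \textbf{178} (2020), 235--287.

\bibitem[Gr]{Gr} L. Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem[HI]{HI} S. Heilman, P. Ivanisvili, \emph{A counterexample to Mendel--Naor heat smoothing for $1<p<2$}, arXiv:2612.36345.

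\bibitem[HMO]{HMO} S. Heilman, E. Mossel, K. Oleszkiewicz, \emph{Strong contraction and influences in tail spaces}, Trans. Amer. Math. Soc. \textbf{369} (2017), 4843--4863.

\bibitem[Ja]{Ja} S. Janson, \emph{On hypercontractivity for multipliers on orthogonal polynomials}, Ark. Mat. \textbf{21} (1983), 97--110.

\bibitem[Li]{Li} D. Li, \emph{On a frequency localized Bernstein inequality and some generalized Poincar\'e-type inequalities}, arXiv:1212.0183.

\bibitem[LV]{LV} D. Li, A. Volberg, \emph{Poincar\'e type and spectral gap inequalities with fractional Laplacians on Hamming cube}, arXiv:1802.04411.

\bibitem[MN]{MN} M. Mendel, A. Naor, \emph{Nonlinear spectral calculus and super-expanders}, Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{119} (2014), 1--95.

\bibitem[OD]{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem[Pi]{Pi} G. Pisier, \emph{Holomorphic semi-groups and the geometry of Banach spaces}, Ann. of Math. (2) \textbf{115} (1982), 375--392.

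\bibitem[St]{St} E. M. Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}, Ann. of Math. Studies 63, Princeton University Press, 1970.

\bibitem[We]{We} F. B. Weissler, \emph{Two-point inequalities, the Hermite semigroup, and the Gauss--Weierstrass semigroup}, J. Funct. Anal. \textbf{32} (1979), 102--121.

\end{thebibliography}

\end{document}
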